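\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{microtype}
\usepackage{booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\prox}{\mathrm{prox}}

\title{\textbf{Reading the Stochastic Proximal Point Method Backwards:\\ A Short Proof under Generalized Smoothness}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tovmasyan, Malinovsky, Condat and Richt\'arik proved that the stochastic proximal point method (SPPM) converges for every stepsize on convex $\phi$-smooth losses with a common minimizer. The rate is $\mathcal{O}(1/k)$, and it is linear if the expected loss is strongly convex. We prove this theorem, with the same hypotheses and constants, by expanding one square and estimating one integral. Read backwards, a proximal step is an explicit gradient ascent step. Expanding the squared distance along it both bounds the step and measures its progress. No separate a priori estimate is needed, and the only fact used about the proximity operator is its defining equation. The proof therefore also covers star-convex losses. As complements, we give short proofs for inexact steps, with a sharper linear rate, and under expected similarity.
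\end{abstract}

\tableofcontents

\section{Introduction}

We consider the \textbf{stochastic optimization} problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\big\{f(x):=\E_{\xi\sim\mathcal{D}}[f_\xi(x)]\big\},
\end{equation}
in which an algorithm sees $f$ only through sampled losses $f_\xi$. Empirical risk minimization is the case where $\mathcal{D}$ is uniform on a finite set.

Losses as simple as $\|x\|^4$ have gradients that are not globally Lipschitz. This has led to weaker conditions, such as \textbf{$\boldsymbol{(L_0,L_1)}$-smoothness} \cite{zhang,chen}, under which the curvature may grow with the gradient. Tovmasyan, Malinovsky, Condat and Richt\'arik \cite{tov} introduced \textbf{$\boldsymbol{\phi}$-smoothness}, which allows any rate of growth. Their main result \cite[Theorem 5.3]{tov} concerns the \textbf{stochastic proximal point method (SPPM)}, which repeatedly applies the proximity operator (\textbf{prox})
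\[
\prox_{\gamma g}(x):=\operatorname*{argmin}_{z\in\R^d}\Big\{g(z)+\frac{1}{2\gamma}\|z-x\|^2\Big\}
\]
of a sampled loss $g=f_\xi$. It gives convergence rates for every stepsize $\gamma>0$ when the losses are convex, $\phi$-smooth, and share a minimizer.

The proof in \cite{tov} rests on four lemmas and has two stages. The first bounds the steps a priori, using the minimizing property and the nonexpansiveness of the prox, and deduces a smoothness inequality along the trajectory. The second is a Lyapunov analysis. We show that one identity does the work of both stages.

The \textbf{contributions} of this note are as follows.
\begin{itemize}
\item \textbf{A short proof of the main theorem.} We derive \cite[Theorem 5.3]{tov} from a single inequality about a gradient ascent step (Sections~\ref{sec:phi} and~\ref{sec:main}). The complete proof consists of Appendices~\ref{app:lemma} and~\ref{app:main}. It quotes no earlier result and is independent of the two complements below.

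\item \textbf{Inexact steps.} The same inequality gives \cite[Theorem 5.4]{tov}. One more line sharpens the linear rate: for $(L_0,L_1)$-smooth losses, the factor exponential in the initial distance becomes linear (Sections~\ref{sec:main} and~\ref{sec:examples}).

\item \textbf{Expected similarity.} We obtain \cite[Theorems 6.3 and 6.4]{tov} together, by comparing the random step with a deterministic one (Section~\ref{sec:sim}).
\end{itemize}

\section{Preliminaries}

The setting is that of \cite{tov}. Throughout, $f_\xi(x)$ is measurable in $(\xi,x)$, the function $f$ is finite, $x_*$ is a minimizer of $f$, the starting point $x_0$ is deterministic, and
\[
R:=\|x_0-x_*\|.
\]

\begin{assumption}[Differentiability and convexity]\label{as:convex}
For almost every $\xi$, the loss $f_\xi:\R^d\to\R$ is differentiable and convex.
\end{assumption}

\begin{assumption}[Strong convexity of $f$]\label{as:strong}
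The function $f$ is $\mu$-strongly convex, with $\mu>0$. In particular, $f(x)-f(x_*)\ge\frac{\mu}{2}\|x-x_*\|^2$ for all $x$.
\end{assumption}

\begin{assumption}[Interpolation]\label{as:interp}
For almost every $\xi$, we have $\nabla f_\xi(x_*)=0$.
\end{assumption}

\subsection{The Stochastic Proximal Point Method}

At iteration $k$, SPPM draws $\xi_k\sim\mathcal{D}$ independently of the past and moves to the minimizer of
\[
\Psi_k(z):=f_{\xi_k}(z)+\frac{1}{2\gamma}\|z-x_k\|^2.
\]
The equation $\nabla\Psi_k(x_{k+1})=0$ reads
\begin{equation}\label{eq:back}
x_k=x_{k+1}+\gamma\nabla f_{\xi_k}(x_{k+1}).
\end{equation}
Thus the old iterate is obtained from the new one by an explicit gradient ascent step.

The variant SPPM-inexact computes an approximate minimizer $z_k$ of $\Psi_k$ and sets
\[
x_{k+1}:=x_k-\gamma\nabla f_{\xi_k}(z_k).
\]

\begin{assumption}[Inexactness]\label{as:inexact}
There is $c\in[0,1)$ such that, for every $k\ge0$,
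\[
\gamma^2\|\nabla\Psi_k(z_k)\|^2\le c\,\big\|x_k-\prox_{\gamma f_{\xi_k}}(x_k)\big\|^2.
\]
\end{assumption}

In \cite{tov}, this inequality is assumed with $\eta\gamma^2/T^\alpha$ in place of $c$, and the number $T$ of inner iterations is chosen so that $\eta\gamma^2/T^\alpha\le c$. The case $c=0$ is SPPM.

\section{Related work}

The proximal point method is classical \cite{rock}. Incremental and stochastic versions are analyzed in \cite{bertsekas,asi,davis,patrascu,unified}, and under expected similarity in \cite{sadiev}. Recent work addresses sensitivity to the stepsize \cite{schaipp} and the last iterate \cite{vaidyan}. For gradient methods, generalized smoothness is studied in \cite{zhang,chen,ligen}, and star-convexity and its relaxations in \cite{gower}.

The closest work is \cite{tov}, whose proof is the only one we know under $\phi$-smoothness. For globally Lipschitz gradients, rates for every stepsize under interpolation also follow from Li, Acharya and Richt\'arik \cite{fedex}. They rewrite the method as stochastic gradient descent on Moreau envelopes, analyze that method, and transfer the bounds back to $f$. Our proof of the main theorem uses none of these steps.

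The tools we do use are standard. The expansion \eqref{eq:square} is the calculation behind firm nonexpansiveness \cite{rock}, carried out at the fixed point $x_*$. The integral is the one behind the descent lemma. Both appear in some form in \cite{tov}, and so does the resulting one-step inequality. What we contribute is the shorter route to that inequality.

For the complements, the inexact step is of the hybrid proximal extragradient type of Solodov and Svaiter \cite{solodov}, and Lemma~\ref{lem:inexact} condenses a calculation from \cite[Appendix B.2]{tov}. Comparing a loss with its Moreau envelope is the idea used in \cite{fedex}. The use of the prox of $f$ as a comparison point is borrowed from Davis and Drusvyatskiy \cite{davis}.

\section{$\phi$-Smoothness: One Step Read Backwards}\label{sec:phi}

\begin{assumption}[$\phi$-smoothness \cite{tov}]\label{as:phi}
There is a function $\phi:[0,\infty)^2\to[0,\infty)$, nondecreasing in each variable, such that for almost every $\xi$,
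\[
\|\nabla f_\xi(x)-\nabla f_\xi(y)\|\le\phi\big(\|x-y\|,\|\nabla f_\xi(y)\|\big)\|x-y\|\qquad\forall x,y\in\R^d.
\]
\end{assumption}

Letting $x\to y$ shows that $\nabla f_\xi$ is continuous. For a stepsize $\gamma>0$ and a radius $r\ge0$, put
\[
K(r):=\frac1\gamma+\frac12\,\phi\Big(r,\frac r\gamma\Big).
\]
The main theorem needs only the following lemma, which involves no prox and no iteration.

\begin{lemma}\label{lem:step}
Let Assumptions \ref{as:convex}, \ref{as:interp} and \ref{as:phi} hold. For almost every $\xi$, whenever $x=y+\gamma\nabla f_\xi(y)$ and $\|x-x_*\|\le r$, we have $\|y-x_*\|\le r$ and
\begin{align}
f_\xi(x)-f_\xi(x_*)&\le f_\xi(y)-f_\xi(x_*)+K(r)\|x-y\|^2\label{eq:first}\\
&\le K(r)\big(\|x-x_*\|^2-\|y-x_*\|^2\big).\label{eq:second}
\end{align}
\end{lemma}

\section{Convergence Results under $\phi$-Smoothness}\label{sec:main}

The idea is as follows. With $v=x_k-x_{k+1}$,
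\[
\|x_k-x_*\|^2=\|x_{k+1}-x_*\|^2+2\langle v,x_{k+1}-x_*\rangle+\|v\|^2,
\]
and all three terms on the right are nonnegative. The first is what remains for later iterations. The second controls the loss at $x_{k+1}$. The third controls the increase of the loss from $x_{k+1}$ back to $x_k$. Being one of the summands, it is also at most $R^2$, which bounds both arguments of $\phi$.

The following statement is \cite[Theorem 5.3]{tov}.

\begin{theorem}[Main theorem]\label{thm:main}
Let Assumptions \ref{as:convex} (Differentiability and convexity), \ref{as:interp} (Interpolation) and \ref{as:phi} ($\phi$-smoothness) hold, and run SPPM with any $\gamma>0$. For $k\ge1$, let $\hat x_k$ be drawn uniformly from $x_0,\dots,x_{k-1}$. Then
\[
\E[f(\hat x_k)]-f(x_*)\le\frac{\phi(R,R/\gamma)+2/\gamma}{2k}\,R^2.
\]
If Assumption \ref{as:strong} also holds, then for every $k\ge0$,
\[
\E\|x_k-x_*\|^2\le\left(1-\frac{\mu}{2/\gamma+\phi(R,R/\gamma)}\right)^kR^2.
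\]
\end{theorem}

Table~\ref{tab:compare} lists what each of the two proofs requires.

\begin{table}[ht]
\centering
\caption{Ingredients of the two proofs of the main theorem.}\label{tab:compare}
\medskip
\small
\begin{tabular}{lll}
\toprule
Ingredient & In \cite{tov} (their numbering) & Here\\
\midrule
Nonexpansiveness of the prox & quoted in Lemma 5.1 & not needed\\
The comparison $\Psi_k(x_{k+1})\le\Psi_k(x_*)$ & Lemma 5.1 & not needed\\
Bounds on iterates and steps & separate stage (Lemma 5.1) & read off the square\\
Smoothness along a step & Lemmas 4.2 and 5.2 & one integral\\
Convexity & Lemma A.1, nonexpansiveness & only relative to $x_*$\\
Expansion of a square & around $x_k$, then recentered & around $x_{k+1}$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}[Star-convex losses]\label{rem:star}
Convexity and interpolation enter the proof only through
\[
0\le f_\xi(z)-f_\xi(x_*)\le\langle\nabla f_\xi(z),z-x_*\rangle.
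\]
Hence Theorem~\ref{thm:main} holds, with the same proof, for $\phi$-smooth losses that are star-convex about a common minimizer. The iterate $x_{k+1}$ may be any measurably chosen solution of \eqref{eq:back}, even one that does not minimize $\Psi_k$. For the linear rate, only the growth inequality in Assumption~\ref{as:strong} is used.
\end{remark}

We turn to inexact steps. Lemma~\ref{lem:step} is not tied to the iterates, so we may also apply it at points closer to $x_*$. This produces a free parameter $\theta$. The choice $\theta=1$ gives \cite[Theorem 5.4]{tov}.

\begin{theorem}\label{thm:inexact}
Let Assumptions \ref{as:convex}, \ref{as:interp}, \ref{as:inexact} and \ref{as:phi} hold, and run SPPM-inexact with any $\gamma>0$. With $\hat x_k$ as in Theorem~\ref{thm:main}, for every $k\ge1$,
\[
\E[f(\hat x_k)]-f(x_*)\le\frac{\phi(R,R/\gamma)+2/\gamma}{2k(1-c)}\,R^2.
\]
If Assumption \ref{as:strong} also holds, then for every $\theta\in(0,1]$ and $k\ge0$,
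\[
\E\|x_k-x_*\|^2\le\left(1-\frac{(1-c)\,\theta\mu}{2/\gamma+\phi(\theta R,\theta R/\gamma)}\right)^kR^2.
\]
\end{theorem}

The algorithm does not depend on $\theta$, so the bound can be optimized over it.

\section{Convergence Results under Expected Similarity}\label{sec:sim}

This section assumes neither interpolation nor $\phi$-smoothness. As in \cite{tov}, we suppose that $\nabla f=\E[\nabla f_\xi]$ and impose the following condition.

\begin{assumption}[Star similarity and variance at the optimum]\label{as:sim}
There are $\delta_*>0$ and $\sigma_*\ge0$ such that $\E\|\nabla f_\xi(x_*)\|^2\le\sigma_*^2$ and
\[
\E\|\nabla f_\xi(x)-\nabla f(x)-\nabla f_\xi(x_*)\|^2\le\delta_*^2\|x-x_*\|^2\qquad\forall x\in\R^d.
\]
\end{assumption}

The analysis in \cite{tov} linearizes the loss at the conditional mean of the random proximal point and then estimates several cross terms. We linearize at a proximal point of $f$. There the gradient of the sampled subproblem is exactly the noise $\nabla f_\xi-\nabla f$, so a single variance term appears.

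\begin{theorem}\label{thm:sim}
Let Assumptions \ref{as:convex}, \ref{as:strong}, \ref{as:inexact} and \ref{as:sim} hold, let $0<\gamma\le\frac{\mu(1-c)}{4\delta_*^2}$, and put $\rho:=\frac12\min\big(\frac{\gamma\mu}{2},1-c\big)$. Then for every $k\ge0$, the iterates of SPPM-inexact obey
\[
\E\|x_k-x_*\|^2\le(1-\rho)^kR^2+\frac{2\gamma^2\sigma_*^2}{(1-c)\rho}.
\]
\end{theorem}

This is \cite[Theorem 6.3]{tov} when $c=0$ and \cite[Theorem 6.4]{tov} when $c>0$.

\section{Examples}\label{sec:examples}

\subsection{Sharpness of the Constant}

Let $f_\xi(x)=\frac L2x^2$ on $\R$ and $\phi\equiv L$. Then $x_t=(1+\gamma L)^{-t}x_0$, and
\[
\lim_{k\to\infty}k\,\E[f(\hat x_k)]=\sum_{t\ge0}f(x_t)=\Big(\frac{1+\gamma L}{2+\gamma L}\Big)^2K(R)R^2.
\]
So the constant in the first bound of Theorem~\ref{thm:main} is asymptotically exact as $\gamma L\to\infty$.

\subsection{A Nonconvex Loss}

Take the star-convex function $g(z)=|z|(1-e^{-|z|})$ of \cite{nesterov}. It satisfies $zg'(z)-g(z)=z^2e^{-|z|}\ge0$ and $g''(z)=(2-|z|)e^{-|z|}$, so Remark~\ref{rem:star} applies with $\phi\equiv2$.

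Let $\gamma>e^3$ and $x_0=3+\gamma g'(3)$. Since $1+\gamma g''(3)<0$, equation \eqref{eq:back} has several solutions, and the solution $x_1=3$ is a strict local \emph{maximizer} of $\Psi_0$. The step is thus neither nonexpansive nor minimizing, yet our proof applies unchanged. This confirms that the first two ingredients of Table~\ref{tab:compare} are not used implicitly.

\subsection{Dependence on the Initial Point}

Symmetrically $(L_0,L_1)$-smooth losses are $\phi$-smooth with $\phi(a,b)=(L_0+L_1b)e^{L_1a}$; see \cite{chen} and \cite[Lemma 4.3]{tov}. Take this $\phi$, suppose $L_1R\ge1$, and write the contraction factor of SPPM as $1-\mu/C$. Theorem~\ref{thm:main} gives
\[
C=\frac2\gamma+\Big(L_0+\frac{L_1R}{\gamma}\Big)e^{L_1R},
\]
while Theorem~\ref{thm:inexact} with $c=0$ and $\theta=1/(L_1R)$ gives
\[
C=L_1R\Big(eL_0+\frac{2+e}{\gamma}\Big).
\]

\section{Conclusion}

The convergence of SPPM under $\phi$-smoothness and interpolation follows from expanding the squared distance and the loss around the new iterate and comparing the two expansions term by term. The argument keeps the constants of \cite{tov}, removes the preliminary stage of its proof, and needs convexity only relative to the solution.

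\newpage
\appendix

{\noindent\huge\textbf{Appendix}}

\section{The Fundamental Lemma}\label{app:lemma}

In all proofs we replace $f_\xi(z)$ by $f_\xi(x_*+z)-f_\xi(x_*)$, so that $x_*=0$ and $f_\xi(0)=f(0)=0$.

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Write $g=f_\xi$ and $v=\gamma\nabla g(y)$, so that $x=y+v$ and
\begin{equation}\label{eq:square}
\|x\|^2=\|y\|^2+2\langle v,y\rangle+\|v\|^2.
\end{equation}
Convexity and interpolation give $0\le g(y)\le\langle v,y\rangle/\gamma$. All terms of \eqref{eq:square} are therefore nonnegative, so $\|y\|\le r$ and $\|v\|=\gamma\|\nabla g(y)\|\le r$. By $\phi$-smoothness at $y$,
\[
g(x)-g(y)\le\int_0^1\|\nabla g(y+sv)\|\,\|v\|\,ds
\le\int_0^1\Big(\frac1\gamma+s\,\phi\Big(r,\frac r\gamma\Big)\Big)\|v\|^2\,ds=K(r)\|v\|^2,
\]
which is \eqref{eq:first}. Since $g(y)\le\langle v,y\rangle/\gamma\le2K(r)\langle v,y\rangle$, identity \eqref{eq:square} gives \eqref{eq:second}.
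\end{proof}

\section{Proof of Theorems \ref{thm:main} and \ref{thm:inexact}}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

By \eqref{eq:back} and induction on $t$, Lemma~\ref{lem:step} applies almost surely to every pair $(x,y)=(x_t,x_{t+1})$ with $r=R$. Since $\xi_t$ is independent of $x_t$, taking expectations gives
\begin{equation}\label{eq:rec}
\E[f(x_t)]\le K(R)\big(\E\|x_t\|^2-\E\|x_{t+1}\|^2\big).
\end{equation}
Averaging over $t=0,\dots,k-1$ yields $\E[f(\hat x_k)]\le K(R)R^2/k$, the first bound. Inserting $f(x_t)\ge\frac\mu2\|x_t\|^2$ in \eqref{eq:rec} yields $\E\|x_{t+1}\|^2\le\big(1-\frac{\mu}{2K(R)}\big)\E\|x_t\|^2$, and hence the second. (If $R>0$, the case $t=0$ shows that the factor is nonnegative. If $R=0$, all iterates equal $0$.)\qed

\subsection{Proof of Theorem \ref{thm:inexact}}

For the rest of the appendix, we fix an iteration $t$ of SPPM-inexact and write
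\[
g=f_{\xi_t},\qquad x=x_t,\qquad y=\prox_{\gamma g}(x),\qquad \Delta=\|x_t\|^2-\|x_{t+1}\|^2.
\]

\begin{lemma}\label{lem:inexact}
Under Assumptions \ref{as:convex} and \ref{as:inexact}, we have $\Delta\ge2\gamma g(y)+(1-c)\|x-y\|^2$.
\end{lemma}

\begin{proof}
Let $z=z_t$ and $w=\gamma\nabla g(z)$, so that $x_{t+1}=x-w$ and $\gamma\nabla\Psi_t(z)=w+z-x$. Expand the squares, then use convexity with $g(0)=0$, then the minimality of $y$:
\[
\Delta+\|w+z-x\|^2=2\langle w,z\rangle+\|z-x\|^2\ge2\gamma\Psi_t(z)\ge2\gamma g(y)+\|x-y\|^2.
\]
Assumption~\ref{as:inexact} says that $\|w+z-x\|^2\le c\|x-y\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inexact}]
Let $M(u):=\min_z\{2\gamma g(z)+\|z-u\|^2\}$, a multiple of the Moreau envelope of $g$. Since $g\ge0$, Lemma~\ref{lem:inexact} gives $\Delta\ge(1-c)M(x)\ge0$. By induction, all iterates have norm at most $R$.

Since $2\gamma K(r)\ge1$, inequality \eqref{eq:first}, applied to $u$ and its prox, gives $g(u)\le K(r)M(u)$ whenever $\|u\|\le r$. For $\theta\in(0,1]$, choosing $z=\theta y$ and using $g(\theta y)\le\theta g(y)$ gives $M(\theta x)\le\theta M(x)$. Therefore
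\[
g(\theta x)\le K(\theta R)\,M(\theta x)\le\frac{\theta K(\theta R)}{1-c}\,\Delta,
\]
and in expectation,
\[
\E[f(\theta x_t)]\le\frac{\theta K(\theta R)}{1-c}\big(\E\|x_t\|^2-\E\|x_{t+1}\|^2\big).
\]
We conclude as after \eqref{eq:rec}. For the first bound, take $\theta=1$ and average over $t$. For the second, insert $f(\theta x_t)\ge\frac{\mu}{2}\theta^2\|x_t\|^2$ and iterate.
\end{proof}

\section{Proof of Theorem \ref{thm:sim}}

Put $\tau=\gamma/(1-c)$ and $h(z)=g(z)+\frac1{2\tau}\|z-x\|^2$. Lemma~\ref{lem:inexact}, which does not use interpolation, states that $\Delta\ge2\gamma h(y)$.

The point $p=\prox_{\tau f}(x)$ depends only on $x$ and satisfies $p-x=-\tau\nabla f(p)$. Hence $\nabla h(p)=\nabla g(p)-\nabla f(p)$, and Assumption~\ref{as:sim} gives
\[
\E\big[\|\nabla h(p)\|^2\mid x\big]\le2\delta_*^2\|p\|^2+2\sigma_*^2.
\]
Since $h$ is $\frac1\tau$-strongly convex,
\[
h(y)\ge h(p)+\langle\nabla h(p),y-p\rangle+\frac1{2\tau}\|y-p\|^2\ge h(p)-\frac\tau2\|\nabla h(p)\|^2.
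\]
Combining these bounds with $f(p)\ge\frac\mu2\|p\|^2$ and $\tau\delta_*^2\le\mu/4$, we obtain
\begin{align*}
\E[\Delta\mid x]
&\ge2\gamma f(p)+(1-c)\|x-p\|^2-2\gamma\tau\big(\delta_*^2\|p\|^2+\sigma_*^2\big)\\
&\ge\frac{\gamma\mu}{2}\|p\|^2+(1-c)\|x-p\|^2-2\gamma\tau\sigma_*^2\\
&\ge\rho\|x\|^2-2\gamma\tau\sigma_*^2,
\end{align*}
where the last step uses $\|x\|^2\le2\|p\|^2+2\|x-p\|^2$. Thus $\E\|x_{t+1}\|^2\le(1-\rho)\E\|x_t\|^2+2\gamma\tau\sigma_*^2$. Iterating and summing the geometric series proves the theorem.\qed

\end{document}
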